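# Sharp rates of mixed projection methods with preassigned parameters for monotone Hammerstein systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $F$ and $K$ are monotone mappings in an infinite-dimensional real Hilbert space. The mixed projection method of Zeng and Yao solves a system of two variational inequalities whose unconstrained case is the Hammerstein equation $u+KFu=0$. We determine its best worst-case rate over all parameters in $(0,1]$ that are fixed in advance, possibly as functions of the number $N$ of steps. Every such choice leaves an error $\|u_N-u^*\|\ge cN^{-1/6}$ on some normalized equation in which $F$ is a bounded gradient of a smooth convex function and $K$ is an orthogonal projection plus a constant. No bound is placed on the Lipschitz constant of $F$. The exponent $1/6$ is attained whenever $F$ has linear growth and $K$ is everywhere defined and firmly nonexpansive. For general monotone systems of linear growth, the best exponent for the restricted gap of the last iterate is $1/4$. The main tool is a convex potential whose exact gradients act on the coupled iteration like independent random errors.

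**Keywords** Hilbert space · Variational inequality · Hammerstein equation · Mixed projection method · Lower bound

**Mathematics Subject Classification (2020)** 47H30 · 47J25 · 65K15

## 1 Introduction and preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $E=H\times H$ carries the product inner product. Given mappings $F$ and $K$ into $H$, defined on closed convex sets $D(F),D(K)\subseteq H$, Zeng and Yao [17] studied the problem of finding $z^*=[u^*,v^*]\in D:=D(F)\times D(K)$ with

$$\begin{cases}\langle Fu^*-v^*,x-u^*\rangle\ge0,& x\in D(F),\\ \langle Kv^*+u^*,y-v^*\rangle\ge0,& y\in D(K).\end{cases}\tag{1.1}$$

This is the variational inequality on $D$ for $T[u,v]:=[Fu-v,Kv+u]$. When $D=E$, it says that $u^*+KFu^*=0$ and $v^*=Fu^*$. Their mixed projection method generates $z_n=[u_n,v_n]$ by

$$z_{n+1}=(1-\alpha_n)z_n+\alpha_nP_D\big(z_n-\lambda_n(Tz_n+\theta_n(z_n-w))\big).\tag{1.2}$$

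For $\alpha_n=1$ this is the coupled iteration of Chidume and Zegeye [6], which applies to $T$ the iterative regularization of Bruck [4] and of Bakushinskii and Polyak [2]. We quote a special case of the convergence theorem for (1.2).

**Theorem ZY** [17, Theorem 2.3] Assume that $F,K:H\to H$ are continuous, monotone and bounded on bounded sets, and that $T$ has a zero. Assume that $\alpha_n,\lambda_n,\theta_n\in(0,1]$ satisfy

(i) $\theta_n\to0$;

(ii) $\sum\alpha_n\lambda_n\theta_n=\infty$ and $\lambda_n/\theta_n\to0$;

(iii) $(\theta_{n-1}/\theta_n-1)/(\alpha_n\lambda_n\theta_n)\to0$.

If $\sup\lambda_n$ and $\sup\lambda_n/\theta_n$ are small enough, then $\{z_n\}$ converges strongly to a zero of $T$.

No Lipschitz constant enters this theorem, and it gives no rate. We ask what rate can be added to it when the three parameter sequences are chosen as well as possible.

**Definition 1.1** A *schedule* consists of sequences $\alpha_n,\lambda_n\in(0,1]$ and $\theta_n\in[0,1]$ that do not depend on the system. They need not be monotone or satisfy (i)–(iii). We take $z_0=w=0$; other choices are treated in Remark 2.1.

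**Definition 1.2** We use three classes of systems $\mathcal M\supset\mathcal K\supset\mathcal P$.

(i) A system is in $\mathcal M$ if $F$ and $K$ are monotone, $0\in D$, $\|Fu\|\le1+\|u\|$, $\|Kv\|\le1+\|v\|$, and (1.1) has a solution with $\|z^*\|\le1$.

(ii) It is in $\mathcal K$ if, in addition, $D(K)=H$ and $K$ is firmly nonexpansive, that is, $\langle Kv-Kv',v-v'\rangle\ge\|Kv-Kv'\|^2$.

(iii) It is in $\mathcal P$ if, in addition, $K$ is an orthogonal projection plus a constant vector, and $F:H\to H$ is the gradient of a convex $C^\infty$ function, satisfies $\sup\|Fu\|\le1$, and is Lipschitz with an unrestricted constant.

The class $\mathcal P$ is an abstract form of the classical Hammerstein setting, with a symmetric positive semidefinite kernel and a potential nonlinearity. Theorem ZY applies to all of its members.

In $\mathcal K$ the component $u^*$ is unique. Indeed, two solutions satisfy $\langle Tz-Tz',z-z'\rangle\le0$, so $Kv=Kv'$, and $u=-Kv=u'$. In $\mathcal M$ we measure accuracy by the restricted gap of Nesterov [12],

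$$\operatorname{gap}(z):=\sup\{\langle Ty,z-y\rangle: y\in D,\ \|y\|\le2\}.$$

For a given schedule and a class $\mathcal C$, let $\operatorname{err}_N(\mathcal C)$ and $\operatorname{gap}_N(\mathcal C)$ be the suprema over $\mathcal C$ of $\|u_N-u^*\|$ and $\operatorname{gap}(z_N)$. Theorems 2.3 and 2.4 below give

$$\begin{aligned}\inf\operatorname{err}_N(\mathcal P)&\asymp\inf\operatorname{err}_N(\mathcal K)\asymp N^{-1/6},\\ \inf\operatorname{gap}_N(\mathcal P)&\asymp\inf\operatorname{gap}_N(\mathcal M)\asymp N^{-1/4}.\end{aligned}\tag{1.3}$$

Here the infima are over all schedules, separately for each $N$, and $\asymp$ means equality up to constant factors.

Thus (1.2) needs order $\varepsilon^{-6}$ steps to guarantee error $\varepsilon$ on $\mathcal P$. The loss is due to the method, since order $\varepsilon^{-2}$ evaluations suffice for the same equations. The next proposition shows this. Its iteration is a generalized conditional gradient method [1], and its argument goes back to Bruck [3].

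**Proposition 1.1** For a system in $\mathcal P$, put $\bar v_0=0$, $\bar u_n=-K\bar v_n$ and $\bar v_{n+1}=(n\bar v_n+F\bar u_n)/(n+1)$. Then $\|\bar u_n-u^*\|\le2/\sqrt n$ for $n\ge1$.

*Proof* Let $Q$ be the linear part of $K$. The vectors $s_n=n(\bar u_n-u^*)$ lie in the range of $Q$, and $s_{n+1}=s_n-Q(F\bar u_n-Fu^*)$. Monotonicity of $F$ gives $\|s_{n+1}\|^2\le\|s_n\|^2+4$. □

The closest quantitative work treats (1.2) with $\alpha_n=1$ under the name of anchored gradient descent. For Lipschitz $T$, Ryu, Yuan and Yin [13] obtained every residual exponent below $1/2$. Surina et al. [14] reached $O(N^{-1/2})$, and Cai and Zheng [5] extended this to constrained problems. For Lipschitz $T$ observed with random errors, Kim and Alacaoglu [8] proved a gap bound $O(N^{-1/4})$; see also Zheng, Li and So [18].

For nonsmooth convex minimization, suitable steps give the last subgradient iterate an error $O(N^{-1/2})$ in value [16]. The last-iterate lower bounds in [7, 9] exceed this only by logarithmic factors. So a Lipschitz skew term and a nonsmooth convex potential each allow the exponent $1/2$. By (1.3), their combination in (1.1) halves the exponent for the gap, even with exact evaluations. We know of no earlier lower bound of this order for (1.2), and of no earlier sharp rate in norm for the coupled Hammerstein iteration.

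Three borrowed ideas enter the proofs. The use of a new coordinate at each step comes from Nemirovski and Yudin [11]. Prescribing a trajectory and then interpolating a convex function is standard in performance estimation [15]. Our upper bound compares the iterates with a reference sequence, as in [8, 18] and the work cited there, and estimates its increments in the manner of [5, 14]. Our reference sequence is implicit, because $T$ need not be continuous. It is defined by means of the following theorem.

**Theorem M** [10] If $B$ is a maximal monotone operator in a Hilbert space and $\gamma>0$, then $(\mathrm{Id}+\gamma B)^{-1}$ is everywhere defined and nonexpansive.

Our lower bounds concern the last iterate of (1.2), and the dimension of the examples may grow with $N$. They do not cover parameters chosen from the observed iterates, or different parameters for the two components.

## 2 Main results

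Fix a schedule and an integer $N\ge1$. Put

$$\gamma_n=\alpha_n\lambda_n,\qquad\beta_n=\gamma_n\theta_n,\qquad\rho_j=\prod_{j<t<N}(1-\beta_t),\qquad A_m=\sum_{m\le j<N}\gamma_j\rho_j.$$

Then $0<\gamma_n\le1$ and $0\le\beta_n\le1$. For systems in $\mathcal P$, the iteration (1.2) becomes

$$z_{n+1}=(1-\beta_n)z_n-\gamma_nTz_n.\tag{2.1}$$

Theorem 2.1 shows that $A_0$ must not be large, and Theorem 2.2 shows that it must not be small. In Theorem 2.1 we have $K=0$, so the sequence $\{u_n\}$ starts at the solution $u^*=0$ and is driven away from it.

**Theorem 2.1** There is an absolute constant $c_0>0$ with the following property. For every schedule and all integers $0\le m<N$, some system in $\mathcal P$ with $K=0$ satisfies

$$\operatorname{gap}(z_N)\ge\|u_N-u^*\|\ge c_0\,\frac{A_m-107}{\sqrt{N-m}}.$$

*Proof* If $A_m\le107$, take $F=0$. Assume from now on that $A_m>107$.

An *input* is a sequence $g_0,\dots,g_{N-1}$ in a Euclidean space. Its *orbit* is given by $u_0=v_0=0$ and

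$$u_{n+1}=(1-\beta_n)u_n-\gamma_n(g_n-v_n),\qquad v_{n+1}=(1-\beta_n)v_n-\gamma_nu_n.\tag{2.2}$$

Call the input *convex* if there are real numbers $f_n$ with

$$f_j\ge f_n+\langle g_n,u_j-u_n\rangle\qquad(0\le j,n<N,\ j\ne n),\tag{2.3}$$

and *strictly convex* if all these inequalities can be made strict. An input is convex if each $g_n$ is a subgradient at $u_n$ of one proper convex function. Positive multiples preserve both properties. An orthogonal direct sum of convex inputs is convex, and it is strictly convex if one summand is.

The proof has five steps.

*Step 1.* We claim that a convex input with $\|g_n\|\le4$ and orbit $[u_n,v_n]$ yields a system in $\mathcal P$ with $K=0$ whose iterates $\hat z_n=[\hat u_n,\hat v_n]$ satisfy

$$\operatorname{gap}(\hat z_N)\ge\|\hat u_N-u^*\|\ge\|u_N\|/5.$$

We first build one strictly convex input. In $\mathbb R^N$ take $g'_0=-e_1$ and $g'_n=M_ne_n-e_{n+1}$ for $1\le n<N$. By induction, $u'_n$ and $v'_n$ lie in the span of $e_1,\dots,e_n$ and depend only on $M_1,\dots,M_{n-1}$, and $\langle u'_n,e_n\rangle=\gamma_{n-1}$. Hence

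$$\langle g'_n,u'_j-u'_n\rangle=-M_n\gamma_{n-1}\qquad(j<n).$$

Put $f'_0=0$. For $n=1,2,\dots$ in turn, choose first $f'_n$ and then $M_n$ so that

$$f'_n>\max_{j<n}\big(f'_j+\langle g'_j,u'_n-u'_j\rangle\big),\qquad f'_n-M_n\gamma_{n-1}<\min_{j<n}f'_j.$$

This makes $g'$ strictly convex. Rescale it so that $\|g'_n\|\le3$.

The input $\hat g=(g\oplus g')/5$ is strictly convex, and $\|\hat g_n\|\le1$. Let $[\hat u_n,\hat v_n]$ be its orbit, and let $\hat f_n$ satisfy (2.3) strictly. The function

$$u\mapsto\max_{n<N}\big(\hat f_n+\langle\hat g_n,u-\hat u_n\rangle\big)$$

is convex and $1$-Lipschitz, and it equals its $n$th affine piece near $\hat u_n$. Convolve it with a smooth probability density supported in a sufficiently small ball about $0$. Identify the Euclidean space with a subspace of $H$, and compose with the orthogonal projection onto that subspace.

The gradient $F$ of the resulting function is Lipschitz, is bounded by $1$, and satisfies $F\hat u_n=\hat g_n$ for $n<N$. With $K=0$, the iterates (2.1) are therefore the orbit of $\hat g$. The solution is $z^*=[0,F0]$, so the system is in $\mathcal P$. For a unit vector $e$, the point $y=[0,F0-e]$ has $\|y\|\le2$ and $Ty=[e,0]$. Thus $\operatorname{gap}(\hat z_N)\ge\|\hat u_N\|\ge\|u_N\|/5$.

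*Step 2.* We construct the basic two-dimensional input. Put

$$\omega_t=1-\beta_t-i\gamma_t\in\mathbb C,\qquad\Pi_{j,n}=\prod_{j<t<n}\omega_t\quad(j<n\le N).$$

For an input in $\mathbb R$, (2.2) gives

$$u_n+iv_n=-\sum_{j<n}\gamma_jg_j\Pi_{j,n}.\tag{2.4}$$

When $\rho_j>0$, put $G_j=|\Pi_{j,N}|/\rho_j=\prod_{j<t<N}|\omega_t|/(1-\beta_t)$. Each factor is at least $|\omega_t|$, and also at least $\sqrt{1+\gamma_t^2}\ge1+\gamma_t^2/3$. In particular, $1/G_l-1/G_{l-1}\ge\gamma_l^2/(3G_{l-1})$ if $\rho_{l-1}>0$. It follows that

$$\max\{1,|\Pi_{j,n}|\}\le G_j\le G_k\quad(k\le j,\ \rho_k>0),\qquad\sum_{\substack{1\le l<N\\ \rho_{l-1}>0}}\frac{\gamma_l^2}{G_{l-1}}\le3.\tag{2.5}$$

Call a pair $0\le k<l<N$ *admissible* if $\rho_k>0$,

$$\sigma:=\sum_{k<j<l}\gamma_j\le\frac1{10},\qquad\sum_{k<j\le l}\beta_j\le\frac1{10},$$

and there is one sign $\varepsilon$ such that $\varepsilon\operatorname{Re}\Pi_{j,N}\ge\frac12|\Pi_{j,N}|$ for all $k<j\le l$.

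We claim that, for every admissible pair and every $0<h\le\min\{\gamma_k,\gamma_l\}$, there is a convex input in $\mathbb R^2$ with

$$\|g_n\|^2\le\begin{cases}0,&n<k,\\2,&k\le n\le l,\\4\gamma_l^2/G_{l-1},&n>l,\end{cases}\qquad\quad\|u_N\|^2\ge2^{-11}\rho_k^2\,\frac{h^3}{h+\sigma}.\tag{2.6}$$

The first coordinate will leave $0$ at step $k$ and return at step $l$. On its way back it will start a free oscillation in the second coordinate.

Put $\tau=\sigma+\gamma_l\le2$. For $k\le j<n\le l$ we have $|\Pi_{j,n}-1|\le e^{1/5}-1<1/4$. Also $\operatorname{Re}\omega_l\ge9/10$ and $|\omega_l|\le\sqrt2$. Since $9/10-\sqrt2/4>1/2$, we obtain

$$p_n:=\operatorname{Re}\Pi_{k,n}\ge\tfrac12,\qquad|\Pi_{j,n}|\le2\qquad(k\le j<n\le l+1).\tag{2.7}$$

For $0\le n\le N$ put

$$q_n=\sum_{k<j\le l,\ j<n}\gamma_j\operatorname{Re}\Pi_{j,n}.$$

In the first coordinate, use the input $0$ for $n<k$, the input $-1/\gamma_k$ for $n=k$, and a constant $\kappa$ for $k<n\le l$. Denote its orbit by $[x_n,x'_n]$. Then $[x_{k+1},x'_{k+1}]=[1,0]$, and by (2.4),

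$$x_n=p_n-\kappa q_n\qquad(k<n\le l+1).$$

These numbers are positive for $\kappa=0$, and $q_{k+2}=\gamma_{k+1}>0$. So we can choose $\kappa>0$ for which their minimum is $0$. With this choice, (2.2) gives $x'_n\le0$ for $k<n\le l+1$, and hence

$$x_{n+1}\le x_n-\gamma_n\kappa\qquad(k<n\le l).$$

Therefore $x_{l+1}=0$, $\kappa\tau\le1$, and $\gamma_l\kappa\le x_n\le1$ for $k<n\le l$. It also follows that $-\tau\le x'_{l+1}\le0$. By (2.7), $\frac12\le p_{l+1}=\kappa q_{l+1}\le2\kappa\tau$, so

$$\tfrac14\le\kappa\tau\le1.\tag{2.8}$$

For $n>l$ use the input $x'_n$. This keeps $x_n=0$ and $-\tau\le x'_n\le0$.

Now put $\delta=\gamma_l\kappa/2\le1/2$ and $s=(\delta/G_k)^{1/2}\le1$. In the second coordinate, use the input $-s\kappa$ for $k<n\le l$ and $0$ otherwise. By (2.4), the $u$-part of its orbit is $y_n=s\kappa q_n$. By (2.5) and (2.8),

$$|sy_n|\le s^2\kappa\tau G_k\le\delta\qquad\text{for all }n.$$

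Consider the convex function

$$\phi(x,y)=\begin{cases}\max\{0,\kappa(x-sy-\delta)\},&x\ge0,\\+\infty,&x<0.\end{cases}$$

If $k<n\le l$, then $x_n\ge2\delta$, so $x_n-sy_n\ge\delta$. The input $(\kappa,-s\kappa)$ is then a subgradient of $\phi$ at $(x_n,y_n)$. For every other $n$ we have $x_n=0$ and $\phi(x_n,y_n)=0$. The input then has the form $(t,0)$ with $t\le0$, which is again a subgradient. Thus the two-dimensional input is convex.

For $k<j\le l$, the identity $\Pi_{k,N}=\Pi_{k,j+1}\Pi_{j,N}$ and (2.7) give $|\Pi_{j,N}|\ge G_k\rho_k/2$. By admissibility, $|q_N|\ge\tau G_k\rho_k/4$. Using (2.8), we get

$$y_N^2\ge\frac{\delta(\kappa\tau)^2G_k\rho_k^2}{16}\ge2^{-11}G_k\rho_k^2\,\frac{\gamma_l}{\tau}\ge2^{-11}G_k\rho_k^2\,\frac h{h+\sigma}.$$

Multiply the input by $hG_k^{-1/2}$. Since $h\le\min\{\gamma_k,\gamma_l\}$, $h\kappa\le1$ and $G_k\ge G_{l-1}\ge1$, all the bounds in (2.6) follow.

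*Step 3.* We locate admissible pairs. Starting from $m$, cut $\{m,\dots,N-1\}$ into consecutive intervals $J$ with $8\le\sum_J\gamma_j<9$, called *blocks*, and a remainder with sum less than $8$. Put $\rho_J=\rho_{\max J}$. Call a block *regular* if $\rho_J>0$ and $\sum_J\beta_j\le1/10$.

We claim that every regular block $J=\{j_0,\dots,j_1\}$ contains an interval $I$ in which all pairs $k<l$ are admissible and

$$\sum_{j\in I}\gamma_j-\max_{j\in I}\gamma_j\ge\frac1{40}.\tag{2.9}$$

For $t\ge j_0$ put $\varphi_t=\arctan(\gamma_t/(1-\beta_t))$, and for $j\in J$ put $\Phi_j=\sum_{j<t<N}\varphi_t$. Then $\operatorname{Re}\Pi_{j,N}=|\Pi_{j,N}|\cos\Phi_j$, and

$$\frac\pi4\gamma_t\le\varphi_t\le\min\Big\{\frac{10}9\gamma_t,\ 0.84\Big\}\qquad(t\in J).$$

Hence $\Phi_{j_0}-\Phi_{j_1}\ge7\pi/4>5\pi/3$. The open interval $(\Phi_{j_1},\Phi_{j_0})$ therefore contains $[\nu\pi-\pi/3,\nu\pi+\pi/3]$ for some integer $\nu$.

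The set $Z=\{j\in J:|\Phi_j-\nu\pi|\le\pi/3\}$ is a nonempty interval $\{k_0,\dots,k_1\}$ with $j_0<k_0\le k_1<j_1$. The sign condition of Step 2 holds on $Z$ with $\varepsilon=(-1)^\nu$. Moreover,

$$\sum_{j\in Z}\gamma_j\ge\frac9{10}\big(\Phi_{k_0-1}-\Phi_{k_1+1}-\varphi_{k_1+1}\big)>\frac9{10}\Big(\frac{2\pi}3-0.84\Big)>\frac{11}{10}.$$

Call $j$ *long* if $\gamma_j\ge1/40$, and *short* otherwise. Suppose first that some interval of short indices in $Z$ has sum at least $1/20$. Let $I$ be its shortest initial segment with this property. The sum over $I$ is then less than $3/40$.

If there is no such interval, then $Z$ contains at least two long indices, since otherwise its sum would be less than $1+2/20$. In this case let $I$ run from one long index of $Z$ to the next.

In both cases (2.9) holds, and the sum over $I$ without its two endpoints is at most $1/10$. Finally, $\rho_k\ge\frac9{10}\rho_J>0$ for $k\in J$. So all pairs in $I$ are admissible.

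*Step 4.* We claim that each regular block $J$ supplies inputs of the form (2.6) whose values of $\|u_N\|^2$ have sum at least $c_1\rho_J^2/|J|$, where $c_1>0$ is absolute.

For $h>0$, let $n(h)$ be the number of pairs of successive elements of $\{j\in I:\gamma_j\ge h\}$. The integral $\int_0^\infty n(h)\,dh$ equals the left side of (2.9). Put $S=\max_hn(h)h^{3/2}$; the maximum is attained at one of the $\gamma_j$. Then

$$\frac1{40}\le\int_0^\infty\min\{|J|,Sh^{-3/2}\}\,dh=3|J|^{1/3}S^{2/3},$$

so $S^2\ge120^{-3}/|J|$.

Fix a maximizing $h$, and apply Step 2 to each of its $n(h)$ pairs. For these pairs,

$$\sum(h+\sigma)\le\sum_{j\in I,\ j>\min I}\gamma_j\le2.$$

By the Cauchy–Schwarz inequality, $\sum h^3/(h+\sigma)\ge n(h)^2h^3/2=S^2/2$. The claim now follows from (2.6) and $\rho_k\ge\frac9{10}\rho_J$.

*Step 5.* We claim that the orthogonal direct sum $g$ of all inputs selected in Step 4 gives the theorem.

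This input is convex. Each index lies in at most two of the selected intervals $[k,l]$, and their right endpoints are distinct. By (2.5) and (2.6), $\|g_n\|^2\le4+12=16$. By Step 4 and the Cauchy–Schwarz inequality,

$$\|u_N\|^2\ge c_1\sum_{J\text{ regular}}\frac{\rho_J^2}{|J|}\ge\frac{c_1}{N-m}\Big(\sum_{J\text{ regular}}\rho_J\Big)^2.$$

If $\sum_J\beta_j>1/10$, then every earlier block $J'$ has $\rho_{J'}\le e^{-1/10}\rho_J$. So the sum of $\rho_J$ over the blocks that are not regular is at most $(1-e^{-1/10})^{-1}<11$. Since $\rho_j$ is nondecreasing in $j$ and at most $1$,

$$A_m\le8+9\sum_J\rho_J\le107+9\sum_{J\text{ regular}}\rho_J.$$

Step 1 now gives the result with $c_0=\sqrt{c_1}/45$. □

**Theorem 2.2** For every schedule and every $N\ge1$, some system in $\mathcal P$ satisfies

$$\|u_N-u^*\|\ge\frac1{8\sqrt{1+A_0}},\qquad\operatorname{gap}(z_N)\ge\frac1{128(1+A_0)}.$$

*Proof* Let $e_1,e_2\in H$ be orthonormal, and put

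$$\mu=\frac1{2(1+A_0)},\qquad u^*=\tfrac12\sqrt{\mu(1-\mu)}\,e_1,\qquad v^*=\tfrac12e_2,$$

$$\xi=v^*+\mu u^*,\qquad\eta=\mu v^*-u^*.$$

Then $\langle\xi,u^*\rangle=\mu\|u^*\|^2>0$ and $\|\eta\|^2=\langle\eta,v^*\rangle=\mu/4$. So the orthogonal projection $Q$ onto $\mathbb R\eta$ maps $v^*$ to $\eta$.

Choose a nondecreasing Lipschitz $C^\infty$ function $\psi$ on $\mathbb R$ with $\psi(t)=t$ on $[0,1]$ and $|\psi|\le7/5$. Define

$$Fu=\psi\Big(\frac{\langle\xi,u\rangle}{\langle\xi,u^*\rangle}\Big)\xi-\mu u^*,\qquad Kv=Qv-\mu v^*.$$

The mapping $F$ is the gradient of a smooth convex function, and $\|Fu\|\le\frac75\cdot\frac58+\frac18=1$. With $z^*=[u^*,v^*]$, substitution gives

$$T(tz^*)=\mu(t-1)z^*\qquad(0\le t\le1).$$

Thus $z^*$ is a solution. Since $1/4\le\|z^*\|^2\le1$, the system is in $\mathcal P$.

By induction, (2.1) gives $z_n=t_nz^*$, where $t_0=0$ and

$$t_{n+1}=(1-\beta_n)t_n+\gamma_n\mu(1-t_n)\in[0,1].$$

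Hence $t_N\le\mu A_0\le1/2$, and $\|u_N-u^*\|\ge\frac14\sqrt{\mu/2}$. This is the first bound. The point $y=\frac34z^*$ gives $\operatorname{gap}(z_N)\ge\mu\|z^*\|^2/16\ge\mu/64$, which is the second. □

**Theorem 2.3** There is an absolute constant $c>0$ such that, for every schedule and every $N\ge1$, some system in $\mathcal P$ satisfies

$$\|u_N-u^*\|\ge cN^{-1/6},$$

and some system in $\mathcal P$ satisfies

$$\operatorname{gap}(z_N)\ge cN^{-1/4}.$$

*Proof* If $A_0\le214N^{1/3}$, the first bound follows from Theorem 2.2. Otherwise $A_0-107\ge107N^{1/3}$, and it follows from Theorem 2.1 with $m=0$. For the second bound, argue in the same way with the threshold $214N^{1/4}$. □

**Remark 2.1** Theorem 2.3 holds for any prescribed starting point $z_0$ and anchor $w$. Place the example in the orthogonal complement of the four components of $z_0$ and $w$, and take its direct sum with $F=K=0$ on their span. The part of the iteration in the complement is unchanged.

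We next show that both exponents are attained, and we find the exact rates of the usual power schedules.

**Theorem 2.4** Let $\alpha_n=1$, $\lambda_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, where $a,b>0$ and $a+b\le1$.

(i) If $b<a$, then as $N\to\infty$,

$$\begin{aligned}\operatorname{err}_N(\mathcal P)&\asymp\operatorname{err}_N(\mathcal K)\asymp N^{-\min\{b,\,a-b\}/2},\\ \operatorname{gap}_N(\mathcal P)&\asymp\operatorname{gap}_N(\mathcal M)\asymp N^{-\min\{b,\,(a-b)/2\}}.\end{aligned}$$

The constants depend only on $a$ and $b$, and the upper bounds hold for all $N\ge1$.

(ii) If $b\ge a$, then neither $\operatorname{err}_N(\mathcal P)$ nor $\operatorname{gap}_N(\mathcal P)$ tends to zero.

In particular, $(a,b)=(2/3,1/3)$ attains the first rate in (1.3), and $(a,b)=(3/4,1/4)$ attains the second.

*Proof* Here $\gamma_n=\lambda_n$ and $\beta_n=(n+1)^{-a-b}$.

*Step 1.* We claim that the lower bounds and (ii) hold. The sum $\sum_{j<N}\beta_j\rho_j$ telescopes and is at most $1$, so $A_0\le1/\theta_{N-1}=N^b$. Theorem 2.2 gives lower bounds of order $N^{-b/2}$ for the error and $N^{-b}$ for the gap.

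Next take $M=\lfloor N^{a+b}/4\rfloor$ and $m=N-M\ge3N/4$. For $m\le j<N$ we have $\beta_j\le\frac43N^{-a-b}$, and hence $\rho_j\ge2/3$. Thus $A_m\ge\frac23MN^{-a}\ge N^b/7$ for large $N$. Theorem 2.1 gives a lower bound of order $N^{(b-a)/2}$ for both quantities. This proves the claim.

For the remaining steps assume $b<a$, and fix a system in $\mathcal M$ and a solution with $\|z^*\|\le1$. Then $T$ is monotone and $\|Tz\|\le2(1+\|z\|)$.

*Step 2.* We construct a reference sequence with small residuals. Let $\mathcal N_D$ be the normal cone operator of $D$, and let $B$ be a maximal monotone extension of $T+\mathcal N_D$. Then $0\in Bz^*$. The domain of $B$ lies in $D$. Indeed, if $r\in By$ and $x=P_Dy$, then $\langle r-Tx-t(y-x),y-x\rangle\ge0$ for all $t\ge0$, which forces $y=x$.

By Theorem M we can define $y_0=0$ and

$$y_{n+1}=(1-\beta_n)y_n-\gamma_nr_{n+1},\qquad r_{n+1}\in By_{n+1}.\tag{2.10}$$

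We claim that

$$\|y_n-z^*\|\le1,\qquad\|r_{n+1}\|\le4\theta_n.\tag{2.11}$$

The first bound follows by induction from $\|y_{n+1}-z^*\|\le(1-\beta_n)\|y_n-z^*\|+\beta_n\|z^*\|$. In particular, $\|y_n\|\le2$.

Put $\Delta_n=(y_{n+1}-y_n)/\beta_n$. Then

$$r_{n+1}=-\theta_n(\Delta_n+y_n)=-\theta_n\big((1-\beta_n)\Delta_n+y_{n+1}\big).$$

Monotonicity gives $\langle r_{n+2}-r_{n+1},\Delta_{n+1}\rangle\ge0$, and therefore

$$\|\Delta_{n+1}\|\le\frac{\theta_n}{\theta_{n+1}}(1-\beta_n)\|\Delta_n\|+2\Big(\frac{\theta_n}{\theta_{n+1}}-1\Big).$$

Since $b<1/2$, we have $\theta_n/\theta_{n+1}\le1+b/(n+1)\le1+\beta_n/2$. Hence $\|\Delta_{n+1}\|\le(1-\beta_n/2)\|\Delta_n\|+\beta_n$. As $\Delta_0=y_1$, induction gives $\|\Delta_n\|\le2$. This proves (2.11).

*Step 3.* Put $d_n=z_n-y_n$ and $\epsilon_n=(n+1)^{b-a}$. We claim that $\|d_n\|^2\le L'\epsilon_n$, where $L'$ depends only on $a$ and $b$.

The projection inequality for $z_{n+1}$, tested at $y_{n+1}\in D$, together with (2.10) gives

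$$\langle d_{n+1}-(1-\beta_n)d_n+\gamma_n(Tz_n-r_{n+1}),d_{n+1}\rangle\le0.$$

Also $\langle Tz_n-r_{n+1},z_n-y_{n+1}\rangle\ge0$. Consequently,

$$\|d_{n+1}\|^2\le(1-\beta_n)^2\|d_n\|^2+2\gamma_n\|Tz_n-r_{n+1}\|\,\|z_{n+1}-z_n\|.$$

We have $\|z_{n+1}-z_n\|\le\gamma_n(\|Tz_n\|+\|z_n\|)$, $\|z_n\|\le2+\|d_n\|$, $\|r_{n+1}\|\le4$ and $\gamma_n^2=\beta_n\epsilon_n$. So, with an absolute constant $L$,

$$\|d_{n+1}\|^2\le(1-\beta_n)^2\|d_n\|^2+L\beta_n\epsilon_n(1+\|d_n\|^2).\tag{2.12}$$

Choose $n_0$ with $\beta_n+L\epsilon_n\le1/2$ for $n\ge n_0$. By (2.12) and $d_0=0$, there is $L'\ge2L$, depending only on $a$ and $b$, for which the claim holds up to $n_0$. If it holds at some $n\ge n_0$, then

$$\|d_{n+1}\|^2\le(1-\tfrac32\beta_n)L'\epsilon_n+L\beta_n\epsilon_n\le(1-\beta_n)L'\epsilon_n\le L'\epsilon_{n+1}.$$

The last inequality uses $\epsilon_{n+1}/\epsilon_n\ge1-1/(n+1)\ge1-\beta_n$. The claim follows by induction.

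*Step 4.* We claim that the upper bounds in (i) hold. For $y\in D$ with $\|y\|\le2$, monotonicity and (2.11) give

$$\langle Ty,z_N-y\rangle\le6\|d_N\|+\langle r_N,y_N-y\rangle\le6\|d_N\|+16N^{-b}.$$

With Step 3, this is the bound for the gap.

Now let the system be in $\mathcal K$, and write $y_N=[p,q]$ and $r_N=[r',r'']$. Comparison with the point $[p,q+te]\in D$ gives $\langle K(q+te)+p-r'',e\rangle\ge0$ for all $t>0$ and $e\in H$. Letting $t\to0$, we find $r''=Kq+p$. Since $u^*=-Kv^*$,

$$p-u^*=r''-(Kq-Kv^*).\tag{2.13}$$

By (1.1), $[v^*-Fu^*,0]\in\mathcal N_D[u^*,q]$, so $[v^*-q,Kq+u^*]\in B[u^*,q]$. Monotonicity of $B$ gives $\langle r'+q-v^*,p-u^*\rangle\ge0$. Combining this with (2.13) and (2.11), we obtain

$$\|Kq-Kv^*\|^2\le\langle Kq-Kv^*,q-v^*\rangle\le\langle r_N,y_N-z^*\rangle\le\|r_N\|.$$

Therefore $\|u_N-u^*\|\le\|d_N\|+4N^{-b}+2N^{-b/2}$, and Step 3 finishes the proof. □

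**Remark 2.2** The schedules of Theorem 2.4 satisfy conditions (i)–(iii) of Theorem ZY exactly when $b<a$ and $a+b<1$. Taking $a=2b$ shows that these three conditions permit every exponent in $(0,1/6)$ for the error on $\mathcal K$. By Theorem 2.3, dropping them permits no exponent above $1/6$.

Finally, the exponent $1/6$ cannot be raised by letting the constant depend on the equation.

**Theorem 2.5** Fix a schedule and positive numbers $\delta_N\to0$. There is a single system in $\mathcal K$ with $D=E$, in which $F$ is a uniformly continuous gradient of a convex function, $\sup\|Fu\|\le1$, and $K$ is an orthogonal projection plus a constant, such that

$$\limsup_{N\to\infty}\frac{\|u_N-u^*\|}{\delta_NN^{-1/6}}=\infty.$$

*Proof* Choose $N_1<N_2<\cdots$ with $\delta_{N_j}\le4^{-j}$. Let $(F_j,K_j)$ be the first system of Theorem 2.3 for $N=N_j$, with a solution $z_j^*$ of norm at most $1$. Write $F_j=\nabla f_j$ with $f_j(0)=0$. Identify $H$ with the Hilbert sum of countably many copies of itself, and define

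$$Fu=\big(2^{-j}F_j(2^ju^{(j)})\big)_{j\ge1},\qquad Kv=\big(2^{-j}K_j(2^jv^{(j)})\big)_{j\ge1}.$$

The mapping $F$ is bounded by $1$ and is a uniform limit of Lipschitz mappings, so it is uniformly continuous. It is the gradient of the convex function $\sum_j4^{-j}f_j(2^ju^{(j)})$. The mapping $K$ is an orthogonal projection plus a vector of norm at most $1$. The point $(2^{-j}z_j^*)_j$ is a solution of norm at most $1$, so the system is in $\mathcal K$.

By (2.1), the $j$th component of each iterate is $2^{-j}$ times the corresponding iterate for $(F_j,K_j)$. Hence

$$\|u_{N_j}-u^*\|\ge c\,2^{-j}N_j^{-1/6}\ge c\,2^j\delta_{N_j}N_j^{-1/6}.\qquad\square$$
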